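# Procrustes Matching Is Hard Above the Information-Theoretic Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two clouds of $n$ Gaussian points in $\mathbb R^d$ are $\rho$-correlated after an unknown relabeling and an unknown rotation. For $d\le\sqrt{n\log n}$, Niu, Schramm and Xu showed that exhaustive search recovers the relabeling once $\rho^2\ge C\log n/d$, while their polynomial-time algorithm needs constant $\rho$. They asked whether this gap can be closed.

We prove that it cannot, assuming the subexponential circular security of Module-LWE, an assumption of the kind used in fully homomorphic encryption. If $n^\epsilon\le d\le n$ and $\rho^2\le(\log n)^{2-\epsilon}/d$, then no polynomial-time algorithm matches even $n^\epsilon$ points, or distinguishes the clouds from independent ones. The proof is an average-case reduction to the unmodified Gaussian model. It plants a perfect matching and a rotation without knowing either.

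## 1 Introduction

Two embeddings of the same objects often differ both in the order of the points and in the choice of coordinates. Procrustes matching is the basic Gaussian model for undoing both differences. One observes

$$X_i\overset{\rm iid}{\sim}N(0,I_d),\qquad Y_i=\rho\,QX_{\pi(i)}+\sqrt{1-\rho^2}\,Z_i,\qquad i\in[n],\tag{1}$$

where $\pi$ is a uniform permutation, $Q$ is a Haar orthogonal matrix, and the $Z_i$ are standard Gaussian, all independent. The goal is to recover $\pi$. We write $\mathbb P_\rho$ for the law of $(X,Y)$.

If $Q$ is known, linear assignment recovers $\pi$ at $\rho^2\asymp\log n/d$, the information-theoretic scale [DCK19]. For unknown $Q$, the case $d=o(\log n)$ was treated in [WWXY22, GL24], and nearly perfect correlation in high dimension in [EGMM24]. Niu, Schramm and Xu [NSX26] proved that exact recovery is possible when

$$\rho^2\ge C\max\Big\{\frac{\log n}{d},\sqrt{\frac{\log n}{n}}\Big\}.\tag{2}$$

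They also gave a polynomial-time algorithm for $d\ge\mathrm{polylog}(n)$ and $\rho^2>\sqrt\alpha$, where $\alpha$ is Otter's constant. Since then, Wang and Hu [WH26] have determined the sharp threshold for almost exact recovery at $d\asymp\sqrt{n\log n}$. Huang, Jiao, Li and Li [HJLL26] have reached every fixed correlation in the related model of spherical geometric graphs.

Whether an efficient algorithm can attain (2) is left open in [NSX26]. The evidence against one consists of lower bounds for low-degree polynomial tests [Li25, WH26], as it does for correlated random graphs [DDL25, HJLL26]. These bounds cover one class of algorithms. We know of no earlier reduction to (1) from an established hardness assumption. We give one, for both recovery and testing.

**Theorem 1.1.** *Suppose that Module-LWE is subexponentially circular secure (Assumption 2.1). Fix $\epsilon\in(0,1)$, and let*

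$$n^\epsilon\le d\le n,\qquad \rho^2\le\frac{(\log n)^{2-\epsilon}}{d}.$$

1. *Every polynomial-time estimator agrees with $\pi$ on fewer than $n^\epsilon$ indices, with probability $1-o(1)$.*
2. *Every polynomial-time test between $\mathbb P_\rho$ and $\mathbb P_0$ has advantage $o(1)$.*

For $n^\epsilon\le d\le\sqrt{n\log n}$, the hard range extends above (2) by a factor of order $(\log n)^{1-\epsilon}$. Hiding the rotation therefore leaves the order of the statistical threshold unchanged, but turns an easy problem into a hard one.

| Source | Condition | Conclusion |
|---|---|---|
| [NSX26] | (2) | exact recovery by exhaustive search |
| [NSX26] | $\rho^2>\sqrt\alpha$ | exact recovery in polynomial time |
| [Li25] | $\rho\to0$ | tests of degree $o(1/\rho)$ fail |
| Theorem 1.1 | $\rho^2\le(\log n)^{2-\epsilon}/d$ | all polynomial-time algorithms fail, under Assumption 2.1 |

The theorem shows that a gap exists, but does not locate the computational threshold. Low-degree calculations predict hardness at much larger correlations, and also for polylogarithmic $d$. Our reduction does not reach those regimes.

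### 1.1 Key Challenges and New Ideas

Reductions from planted clique [BR13, BB20] and from lattice problems [BRST21, GVV22] usually plant a sparse or low-rank signal. In (1) the signal has full rank, and every point has exactly one partner. Moreover, the reduction must not know the matching, since it could then estimate the rotation by regression.

**Planting a pair blindly.** Homomorphic encryption lets the reduction run a *controller* that knows the secret key and communicates only through ciphertexts. Over a ring that splits into small fields, an error-free ciphertext can be decrypted one field at a time, and each field needs only a short piece of the key. The reduction tries all values of each piece. We build the rotation from the correct values. An error-free ciphertext then correlates a chosen pair of points. Such a success has probability $n^{-o(1)}$, and only the controller sees when it occurs.

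**Obtaining a bijection.** For each point of $Y$, the controller tries unmatched points of $X$ until it succeeds. This stalls when few points remain. We finish with the absorbing method [RRS06]: a single ciphertext swaps a leftover pair into a small reserve of pairs that are already matched.

**Cancelling the failures.** Failed attempts are not pure noise. Their low moments offset those of the successes, as in the moment-matching constructions of [DKS18]. The number of failures in a row is geometric, so their total effect is a geometric series of convolutions. One further convolution inverts this series.

**Choosing the rotation after the data.** The inverse just described depends on the secret rotation, and so do the reserve pairs. The reduction cannot sample either. It samples plain Gaussian noise instead. The controller then chooses the signs in the rotation so that this noise has the required conditional law. This step uses an algorithmic form of Marton's coupling [Mar86, EMM20].

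### 1.2 Notation and Organization

We write $\gamma_c=N(0,cI)$ and $\delta_v$ for a point mass. Products and powers of signed measures are convolutions. The total variation norm is $|\cdot|_{\rm TV}$, and two measures are *within* $x$ if their difference has norm at most $x$. A quantity is *negligible* if it is $O(n^{-c})$ for every $c$.

We often replace a law by a signed measure within $n^{-10}$ of it. There are at most $n^2$ such replacements, so their total cost is $o(1)$. Algorithms read polynomially many bits of each real input. The reduction works at a larger polynomial precision, and we omit the negligible rounding errors. Constants may depend on $\epsilon$.

Section 2 states the assumption and the reduction, and deduces Theorem 1.1. Section 3 constructs the controller, and Section 4 converts its ciphertexts into Gaussian vectors. Section 5 describes the reduction. Sections 6 and 7 prove that its output has the right law.

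## 2 Main Results

### 2.1 The Assumption

Let $L$ be a power of two and $\mathcal R=\mathbb Z[z]/(z^L+1)$. Let $q$ be the product of the $\lceil L^{1-\epsilon/2}\rceil$ smallest primes that exceed $L^3$ and are congruent to $1$ modulo $2L$. By the quantitative form of Linnik's theorem [IK04, Chapter 18], these primes are at most $L^{C_0}$ for an absolute constant $C_0$. Put $\mathcal R_q=\mathcal R/q\mathcal R$.

The *key* $s$ is uniform in $\mathcal R_q^L$. A *ciphertext* is a row $(a,b)\in\mathcal R_q^L\times\mathcal R_q$, and its *phase* is $b-\langle a,s\rangle$. In a *Module-LWE sample*, $a$ is uniform, and the phase has independent $N(0,L^6)$ coefficients rounded to integers.

Let $G=I_{L+1}\otimes(1,2,\dots,2^{\lfloor\log_2q\rfloor})^\top$. The Gentry–Sahai–Waters (GSW) encryption [GSW13] of a bit $\beta$ is $\beta G$ plus a matrix whose rows are independent samples. The *evaluation key* $\mathsf{ek}$ consists of $L^4$ samples and a GSW encryption of each binary digit of each coefficient of $s$.

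**Assumption 2.1.** *For every fixed $\epsilon\in(0,1)$, circuits of size $2^{O(L\log^2L)}$ recover $s$ from $\mathsf{ek}$ with probability $o(1)$ as $L\to\infty$.*

This is a key-recovery form of the circular security assumed for bootstrapping in fully homomorphic encryption [Gen09, CGGI20]; see [MV24] for a discussion. The lattice dimension is $N=L^2$, so we assume security against size $2^{\tilde O(\sqrt N)}$. Standard lattice attacks take time $2^{\tilde\Theta(N/\log q)}=2^{\tilde\Theta(L^{1+\epsilon/2})}$. Module-LWE itself is supported by reductions from worst-case module lattice problems [LS15]. Security in the presence of the encrypted key bits is an additional assumption.

### 2.2 The Reduction

Fix $n,d,\rho$ as in Theorem 1.1. Let $L$ be the largest power of two with $L\log^2L\le\log n$. Then $L^{O(L)}=n^{o(1)}$ and $\mathrm{poly}(n)=2^{O(L\log^2L)}$. Set

$$\eta=\frac{\epsilon}{100},\quad R=\Big\lceil\frac{200}{\eta}\Big\rceil,\quad K=\lceil n^{\eta/2}\rceil,\quad h=\lceil n^\eta\rceil,\quad D=\lceil n^{30\eta}\rceil.$$

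Also set $\kappa=L\lceil L^{1-\epsilon/2}\rceil\le L^2$ and $\theta=\rho/\sqrt{1-\rho^2}$. Since $\kappa=(\log n)^{2-\epsilon/2-o(1)}$,

$$\theta^2d/\kappa\to0.\tag{3}$$

**Theorem 2.2.** *There is a randomized $\mathrm{poly}(n)$-time algorithm that takes $\mathsf{ek}$ and the index of a bit $\beta$ of $s$, and outputs $(X,Y)$ and sets $\mathcal L_1,\dots,\mathcal L_n\subset[n]$. With probability $1-o(1)$ over $(s,\mathsf{ek})$, the following holds for every index, with uniform error terms.*

1. *If $\beta=1$, there is a random permutation $\pi$ such that the law of $(X,Y,\pi)$ is within $o(1)$ of (1). With probability $1-o(1)$, $\pi(i)\in\mathcal L_i$ for all but $2h^5$ indices.*
2. *If $\beta=0$, the law of $(X,Y)$ is within $o(1)$ of $\mathbb P_0$. For any estimator $\hat\pi(X,Y)$, with probability $1-o(1)$, $\hat\pi(i)\in\mathcal L_i$ for at most $h$ indices.*

Theorem 2.2 is unconditional.

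*Proof of Theorem 1.1.* Suppose that, for infinitely many $n$, an estimator finds $n^\epsilon$ correct pairs with probability at least $c>0$. Run it on the output of the reduction, and accept if $\hat\pi(i)\in\mathcal L_i$ for more than $h$ indices. Since $n^\epsilon-2h^5>h$, we accept with probability at least $c-o(1)$ when $\beta=1$, and with probability $o(1)$ when $\beta=0$. A test with advantage $c$ separates the two cases directly.

In either case, $n$ independent repetitions determine $\beta$ with exponentially small error. Doing this for every bit recovers $s$ with probability $1-o(1)$. Hardwiring the parameters and the acceptance threshold gives circuits of size $\mathrm{poly}(n)$, contrary to Assumption 2.1. ∎

## 3 Encrypting Functions of the Key

The polynomial $z^L+1$ splits modulo each prime factor of $q$. Hence $\mathcal R_q\cong\prod_{t=1}^\kappa\mathbb F_{q_t}$, with $L^3\le q_t\le L^{C_0}$. We call the factors *slots*, and indicate the image in slot $t$ by a subscript. Each piece $s_t\in\mathbb F_{q_t}^L$ of the key has at most $m=L^{C_0L}=n^{o(1)}$ possible values. For $e\in\mathcal R$, let $\mathcal Z(e)=\{t:e_t=0\}$.

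The next proposition combines known tools: homomorphic branching programs [BV14], key-dependent encryption from bootstrapping [BHHI10], and ciphertext sanitization [DS16].

**Proposition 3.1.** *With probability $1-o(1)$ over $(s,\mathsf{ek})$, there is a law $\mathcal D$ on $\mathcal R_q^L\times\mathcal R$ with the following property. Given $\mathsf{ek}$ and an $\mathcal R_q$-valued circuit $F$ of size $\mathrm{poly}(n)$, one can sample in time $\mathrm{poly}(n)$ a ciphertext*

$$(a,\ \langle a,s\rangle+e+F(s))$$

*in which the law of $(a,e)$ is at negligible distance from $\mathcal D$. The law $\chi$ of $e$ under $\mathcal D$ satisfies:*

1. *its support has size $n^{o(1)}$, and $\chi(0)\ge n^{-o(1)}$;*
2. *$|\mathcal Z(e)|=O(L)$ for every nonzero $e$ in the support;*
3. *$\big|\chi(\mathcal Z(e)\supseteq S)-\prod_{t\in S}q_t^{-1}\big|\le n^{-90}$ whenever $|S|\le R$.*

*Proof.* With probability $1-o(1)$, all error coefficients in $\mathsf{ek}$ are at most $L^4$ in absolute value. Also, a random subset sum of the $a$-parts of the $L^4$ samples is within $o(1)$ of uniform. This follows from the leftover hash lemma, because subset sums form a universal hash family and $\log|\mathcal R_q^L|=o(L^4)$. Fix such a key.

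*Branching programs.* For a ciphertext $c$, let $G^{-1}(c)$ be its binary decomposition, so that $G^{-1}(c)G=c$. If $C$ is the GSW encryption of a key bit $\beta$, then the phase of

$$c_0+G^{-1}(c_1-c_0)\,C$$

differs from that of $c_\beta$ by $L^{O(1)}$ in each coefficient. Consider a layered branching program that reads each key bit once. Label each terminal of value $y\in\mathcal R_q$ by $(0,y)$, and apply the formula backward through the layers. This gives a ciphertext whose phase is the output of the program, up to an error $B=L^{O(1)}$ in each coefficient.

*Circuits.* Say that a ciphertext *encodes* a bit $\beta$ if the constant coefficient of its phase is within $q/8$ of $\beta\lfloor q/2\rfloor$. That coefficient is a known affine function of the key bits modulo $q$. Any function of two encoded bits is therefore computed by a program of width $q^2=n^{o(1)}$. Since $q$ is superpolynomial in $L$, we can evaluate $F$ gate by gate and obtain encodings of the bits of $F(s)$.

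*Removing the dependence on $F$.* Apply the following step $L^2$ times to each output encoding. Recompute it by a branching program, add a random subset sum of the $L^4$ samples, and add to the phase independent uniform integers in $[-B_1,B_1]$, where $B_1=L^2(B+L^8)$. The result of one step is within $o(1)$ of a law that depends only on the encoded bit. Two runs started from encodings of the same bit can thus be coupled to agree, except with probability $2^{-L^2}$, which is negligible.

Use one more branching program per bit to multiply it by its place value, and sum the results. This encrypts $F(s)$ with error at most $B_2=L^{O(1)}$. Up to negligible distance, its law depends on $F$ only through $F(s)$. Apply the procedure to $F+y$ for a fresh uniform $y\in\mathcal R_q$, and subtract $(0,y)$. The joint law of the $a$-part and the error now does not depend on $F$.

*The error law.* Finally, add to each coefficient of the phase an independent lazy simple random walk of $\max\{B_2^2,L^{2C_0R+2}\}$ steps. The total error satisfies $\|e\|_\infty\le L^{O(1)}$ and vanishes with probability $L^{-O(L)}$. This proves item 1.

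For $e\ne0$, the algebraic norm of $e$ is a nonzero integer of absolute value at most $(L\|e\|_\infty)^L$. It is divisible by $\prod_{t\in\mathcal Z(e)}q_t\ge L^{3|\mathcal Z(e)|}$, which proves item 2. Modulo any integer at most $L^{C_0R}$, each walk is within $e^{-\Omega(L^2)}$ of uniform. This proves item 3. ∎

**The controller.** We describe the reduction as interacting with a polynomial-time controller. The controller knows $s$, sees the data and ciphertexts generated so far, and uses coins supplied by the reduction. Its next message is then $F(s)$ for a polynomial-size circuit $F$ that the reduction can write down. Proposition 3.1 delivers that message in encrypted form, with $(a,e)$ independent of the past. The controller can subsequently compute $e$.

The controller will also need to know $\chi$. At the start we generate $n^{200}$ encryptions of zero, and it computes the empirical law of their errors. By item 1, this law is within $n^{-90}$ of $\chi$ with probability $1-o(1)$. We condition on these samples and replace $\chi$ by the empirical law in all later calls. Items 1–3 remain valid, with $2n^{-90}$ in item 3.

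## 4 Gaussian Hints

Each Euclidean space below is an orthogonal sum of $\kappa$ subspaces, one per slot. Write $v_t$ for the components of $v$, and $v_S=\sum_{t\in S}v_t$. For a signed measure $\lambda$ on subsets of $[\kappa]$, put

$$\lambda[v]=\sum_S\lambda(S)\,\delta_{v_S}.$$

Let $\zeta$ be the law of $\mathcal Z(e)$. Let $\zeta_0$ be the law of the random set containing each $t$ independently with probability $1/q_t$. From now on,

$$\lambda=\delta_\emptyset-\delta_{[\kappa]}+\frac{\zeta-\zeta_0}{\chi(0)}.\tag{4}$$

This measure has total mass zero. The contribution of $e=0$ cancels $\delta_{[\kappa]}$, and $\sum_S\zeta_0(S)\exp(|S|)\le2$. Proposition 3.1 therefore gives

$$W:=\sum_S|\lambda(S)|\exp(|S|)\le n^{o(1)}.\tag{5}$$

Suppose the controller holds signs $r\in\{\pm1\}^{\kappa\times D}$. A *hint* is an array $w=(w_{t,x})$, with $w_{t,x}\in\mathbb R^D$ for $t\in[\kappa]$ and $x\in\mathbb F_{q_t}^L$. Let $\phi$ be the array with $\phi_{t,s_t}=r_t/\sqrt D$ and all other entries zero.

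**Lemma 4.1.** *There is a polynomial-time procedure, called an attempt, that gives the reduction a hint $w$. The controller may switch it on or off. Conditionally on the past, and up to negligible distance:*

- *If it is off, then $w\sim\gamma_1$.*
- *If it is on, it succeeds with a fixed probability $p$, where $n^{-o(1)}\le p=o(1)$, and the controller learns whether it did. On success, $w\sim\gamma_1\delta_\phi$. On failure, $w\sim\gamma_1\psi[\phi]$, where*

$$\psi=\delta_\emptyset+\frac{p}{1-p}\lambda,\qquad|\psi|_{\rm TV}\le2.$$

*Proof.* We use a random codebook with the likelihood encoder of channel simulation [Cuf13]. The reduction draws independent $g_{t,x,y}\sim N(0,I_D)$ for all $t$, $x$ and $y\in\mathbb F_{q_t}$. The controller computes

$$\Lambda_{t,y}=\exp\Big(\frac{\langle g_{t,s_t,y},r_t\rangle}{\sqrt D}-\frac12\Big),\qquad\Lambda=\prod_t\Big(\frac1{q_t}\sum_y\Lambda_{t,y}\Big).$$

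Let $k=\lfloor\frac12\sqrt{\log L}\rfloor$ and $M=n^{1/\sqrt k}=n^{o(1)}$. If the attempt is on, the controller *arms* it with probability $\min\{1,\Lambda/M\}$. If armed, it draws the $y_t$ independently, with probabilities proportional to $\Lambda_{t,y}$. In all other cases the $y_t$ are uniform. It sends $y\in\mathcal R_q$. From the ciphertext $(a,b)$, the reduction sets

$$w_{t,x}=g_{t,\,x,\,b_t-\langle a_t,x\rangle}.$$

The attempt *succeeds* if it is armed and $e=0$.

The tables with $x\ne s_t$ are independent of $(a,e,y)$, of the other tables, and of the arming decision. They contribute independent standard Gaussians. For $x=s_t$, the selected index is $y_t+e_t$.

Among $k$ uniform indices in $\mathbb F_{q_t}$, a collision has probability at most $k^2/q_t$. Expanding the $k$th power gives

$$\mathbb E\Lambda^k\le\big(1+k^2\exp(k^2)/L^3\big)^\kappa\le2.$$

So $\mathbb E[\Lambda\mathbf 1_{\Lambda>M}]\le2M^{1-k}$ is negligible, and we may compute with arming weight $\Lambda/M$.

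The armed event then has mass $1/M$. On it, $y$ is uniform, the entry $g_{t,s_t,y_t}$ is shifted by $r_t/\sqrt D$, and the other entries are standard Gaussian. The selected entry is shifted exactly when $e_t=0$.

On the unarmed event, the tables have density $1-\Lambda/M$, and the selected indices are independent and uniform. This event contributes $\gamma_1(\delta_0-\zeta_0[\phi]/M)$.

Thus $p=\chi(0)/M$, and the failure event contributes

$$\gamma_1\Big(\delta_\emptyset+\frac{\zeta-\chi(0)\delta_{[\kappa]}-\zeta_0}{M}\Big)[\phi]=(1-p)\,\gamma_1\psi[\phi].$$

The bound on $|\psi|_{\rm TV}$ follows since $M\to\infty$. ∎

## 5 Planting a Permutation

### 5.1 The Rotation

Split $[d]$ into $\kappa D$ blocks $J_{t,u}$, for $t\in[\kappa]$ and $u\in[D]$, whose sizes differ by at most one. Each has size at least $n^{69\eta}>m$. The blocks with first index $t$ form slot $t$. Identify $\mathbb F_{q_t}^L$ with $\{0,\dots,q_t^L-1\}$. Let $C_{t,u,x}$ be the matrix that shifts $J_{t,u}$ cyclically by $x$ places and sends the other coordinates to zero. The planted rotation is the orthogonal matrix

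$$Q_r=\sum_{t,u}r_{t,u}\,C_{t,u,s_t}.$$

Draw $X_1,\dots,X_n$ with independent standard Gaussian blocks, each conditioned to have squared norm at most twice its dimension. This law is invariant under every $Q_r$ and is at negligible distance from the standard Gaussian. By (3),

$$\theta^2\|X_j|_{J_{t,u}}\|^2=o(1/D),\qquad\theta^2\|X_{j,t}\|^2=o(1).\tag{6}$$

By the Hanson–Wright inequality, with probability $1-o(1)$,

$$\begin{aligned}|\langle C_{t,u,x}X_j,C_{t,u,x'}X_{j'}\rangle|&\le|J_{t,u}|^{1/2}\log n&&\text{for all }(j,x)\ne(j',x'),\\ |\langle X_{j,t},X_{j',t}\rangle|&\le d^{1/2}\log n&&\text{for all }j\ne j'.\end{aligned}\tag{7}$$

We assume (7) whenever $X$ is fixed. Draw a uniform permutation $\omega$, and let $\tilde X$ be the matrix with rows $\tilde X_j=X_{\omega(j)}$.

A *move* is an $n\times n$ matrix $H$ with at most three nonzero entries, each $\pm1$. It defines a linear map from hints to $\mathbb R^{n\times d}$, which the reduction knows:

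$$A_Hw=\theta\sqrt D\sum_{t,x,u}w_{t,x,u}\,H\tilde XC_{t,u,x}^\top.$$

This map respects slots and sends $\phi$ to $v_H:=\theta H\tilde XQ_r^\top$.

**Lemma 5.1.** *Consider a multiset of moves in which each row is used by at most $n^{2\eta}$ moves and each entry by at most $R$. Then $\sum_HA_HA_H^\top\preceq I/4$.*

*Proof.* Each column of $A_H$ is a signed sum of at most three matrices that have $\theta\sqrt D\,C_{t,u,x}\tilde X_j$ in one row and zero elsewhere. By (6), each such matrix has inner product $o(1)$ with each of its at most $R$ copies. By (3) and (7), it has inner product at most $|J_{t,u}|^{-1/2}\log n$ in absolute value with each of the at most $3mn^{2\eta}$ others in the same row and block. It is orthogonal to the rest. The Gram matrix of all the columns therefore has absolute row sums $o(1)$. ∎

### 5.2 Pools and Absorbers

Rows of a move index points of $Y$, and columns index points of $\tilde X$. Let $E_{ij}$ denote a matrix unit, and put $n_0=n-h^5$. Rows $1,\dots,h$ are *final*, and rows $h+1,\dots,n_0$ are *main*. The indices above $n_0$ are *absorbers*, and are split into sets $\mathcal A_1,\dots,\mathcal A_h$ of size $h^4$. Initially each absorber row $\ell$ is matched to column $\ell$, and columns $1,\dots,n_0$ are *free*.

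The reduction draws a list of independent uniform moves for each main and final row.

- Main row $i$ receives $K$ moves $E_{ij}$, with $j\le\min\{2i,n_0\}$.
- Final row $i$ receives $hK$ moves $E_{i\ell}+E_{\ell j}-E_{\ell\ell}$, with $j\le2h$ and $\ell\in\mathcal A_i$.

A move of the second kind matches row $i$ to column $\ell$ and rematches row $\ell$ to column $j$.

Rows are processed in the order $i=n_0,\dots,1$, with one attempt per list entry. The controller switches an attempt on if its move is *eligible* and the row has had no success yet. After a success, column $j$ is no longer free. Eligibility is defined as follows.

- For main row $i$, the column $j$ must lie in the *pool* $\mathcal P_i$, which consists of the $\lceil i/\log^2n\rceil$ largest free columns.
- For a final row, $j$ must be the largest free column.

**Lemma 5.2.** *With probability $1-o(1)$, the lists satisfy the hypothesis of Lemma 5.1, and every main and final row has a success. In that case the successful moves and $\sum_{\ell>n_0}E_{\ell\ell}$ add up to the matrix of a permutation $\pi_0$.*

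*Proof.* A main list contains some column more than $R$ times with probability at most $K^{R+1}/h^R\le n^{-90}$. The corresponding probability for an absorber in a final list is at most $(hK)^{R+1}/h^{4R}\le n^{-90}$.

Consider the ideal process in which each main row takes a uniform member of its pool. When row $i$ is reached, $i$ columns are free. By induction, those outside the pool are exactly $1,\dots,i-\lceil i/\log^2n\rceil$. Thus a column $j>2h$, while free, belongs to the pool of every row in $(j/2,j]$. It survives all these rows with probability at most $\exp(-\frac14\log^2n)$. With probability $1-o(1)$, then, all free columns are at most $2i$ when row $i$ is reached, for every $i\ge h$.

While this holds, the eligible entries of a main list are uniform in the pool, so the actual process can be coupled with the ideal one. Each entry is eligible and succeeds with probability at least $p/(2\log^2n)$ in a main list, and $p/(2h)$ in a final list. The probability of exhausting a list is negligible. ∎

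### 5.3 The Output

The reduction proceeds as follows.

1. Draw two independent copies of $(X,\omega,\text{lists})$, numbered $0$ and $1$. Copy $\beta$ is *active*. Only the controller knows which copy this is.
2. Draw a *primer* $U\in\mathbb R^{n\times d}$ with independent rows. Main rows have law $\gamma_{1/4+\theta^2}$, and the others have law $\gamma_{1/4}$. The controller chooses $r$ by Proposition 5.3 below.
3. Run the attempts of both copies. The controller follows Section 5.2 in the active copy and switches off every attempt in the other.
4. With sums over all attempts, and a fresh standard Gaussian $Z$, set
$$\tilde Y=U+\sum A_Hw_H+\Big(\tfrac34I-\sum A_HA_H^\top\Big)^{1/2}Z.$$
If the square root is undefined, output anything. By Lemmas 5.1 and 5.2, this has probability $o(1)$.
5. Draw a uniform permutation $\tau$ and a Haar matrix $O$. Output the cloud $X$ of copy 1 and $Y_i=O\tilde Y_{\tau(i)}/\sqrt{1+\theta^2}$. If $\tau(i)$ is a main row, let $\mathcal L_i$ consist of the labels $\omega(j)$ of the columns in its list, in copy 1. Otherwise let $\mathcal L_i=\emptyset$.

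Unless stated otherwise, $X$ and $\omega$ now refer to the active copy. Define

$$\Delta_j=\lambda[\theta Q_rX_j],\qquad\bar\Delta_r=\frac1n\sum_{j=1}^n\Delta_j.$$

**Proposition 5.3.** *The controller can choose $r$ in polynomial time so that $(X,\omega,r,U)$ is within $o(1)$ of the following law. The signs $r$ are uniform and independent of $(X,\omega)$. Given $(X,\omega,r)$, the rows of $U$ are independent, with laws*

$$\gamma_{1/4}(\delta_0-\bar\Delta_r)\ \ \text{(main)},\qquad\gamma_{1/4}\,\delta_{\theta Q_r\tilde X_\ell}\ \ \text{(absorber }\ell),\qquad\gamma_{1/4}\ \ \text{(final)}.$$

**Proposition 5.4.** *Define $\Xi\in\mathbb R^{n\times d}$ by $\tilde Y_i=\theta Q_rX_j+\Xi_j$, where $j=\omega(\pi_0(i))$. Up to distance $o(1)$, $\Xi$ is standard Gaussian, and $\Xi$, $X$, $r$ and the inactive copy are independent.*

*Proof of Theorem 2.2.* Let $\pi=\omega\circ\pi_0\circ\tau$. Because $\tau$ is fresh, $\pi$ is uniform and independent of $(X,r,\Xi)$. We have

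$$Y_i=\rho\,OQ_rX_{\pi(i)}+\sqrt{1-\rho^2}\,O\,\Xi_{\pi(i)}.$$

By Proposition 5.4, the active cloud, $Y$ and $\pi$ follow (1) up to distance $o(1)$. Every main row is matched within its list, which proves item 1.

If $\beta=0$, then up to distance $o(1)$, $Y$ is standard Gaussian and copy 1 is independent of $(Y,\tau)$. The permutation $\omega$ of copy 1 is then independent of the estimator's input. So $\hat\pi(i)\in\mathcal L_i$ with probability at most $K/n$. Markov's inequality and $K=o(h)$ prove item 2. ∎

## 6 Cancelling the Failed Attempts

This section proves Proposition 5.4 from Proposition 5.3.

### 6.1 Norms on Signed Measures

For compactly supported signed measures, define

$$\langle\mu,\nu\rangle_{(c)}=\iint\exp(\langle x,y\rangle/c)\,d\mu(x)\,d\nu(y).$$

This is the $L^2(\gamma_c)$ inner product of the densities of $\gamma_c\mu$ and $\gamma_c\nu$ with respect to $\gamma_c$. Use the subscript $*$ for $c=1/(4R)$. The norm $\|\mu\|_{(c)}$ is nonincreasing in $c$, and

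$$|\gamma_c\mu|_{\rm TV}\le\|\mu\|_{(c)},\qquad\|\mu_1\cdots\mu_k\|_{(1/4)}\le\prod_i\|\mu_i\|_*\quad(k\le R).\tag{8}$$

The first bound is Cauchy–Schwarz. For the second, let $N_i\sim\gamma_{1/(4R)}$ be independent, and let $f_i$ be the density associated with $\mu_i$. The density associated with the convolution is the conditional expectation of $\prod_if_i(N_i)$ given $N_1+\dots+N_R$. Conditional expectation contracts $L^2$. Monotonicity in $c$ follows in the same way.

**Lemma 6.1.** *Suppose $4R\|v_t\|^2\le1$ and $4R\|v'_t\|^2\le1$ for all $t$. Then*

$$|\langle\lambda[v],\lambda[v']\rangle_*|\le4RW^2\sum_t|\langle v_t,v'_t\rangle|.$$

*If also $\|v_t\|=\|v'_t\|$ for all $t$, then $\|\lambda[v]-\lambda[v']\|_*^2\le4RW^2\|v-v'\|^2$.*

*Proof.* Since $\lambda$ has mass zero,

$$\langle\lambda[v],\lambda[v']\rangle_*=\sum_{S,S'}\lambda(S)\lambda(S')\Big[\exp\Big(4R\sum_{t\in S\cap S'}\langle v_t,v'_t\rangle\Big)-1\Big].$$

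Each exponent is at most $|S\cap S'|$, so the mean value theorem and (5) give the first bound. For the second, the squared distance equals $2\langle\lambda[v],\lambda[v]\rangle_*-2\langle\lambda[v],\lambda[v']\rangle_*$. Apply the same argument, with $2(\|v_t\|^2-\langle v_t,v'_t\rangle)=\|v_t-v'_t\|^2$. ∎

By (6), the lemma applies to all vectors that we use. With (7) it gives, for every $r$,

$$\|\Delta_j\|_*\le n^{o(1)},\qquad|\langle\Delta_j,\Delta_{j'}\rangle_*|\le n^{o(1)}d^{-1/2}\quad(j\ne j').\tag{9}$$

Let $V$ be the set of moves eligible for one row, and let $\Delta_V$ be the average of $\lambda[v_H]$ over $H\in V$. Distinct eligible moves of a final row overlap only in that row, where they use distinct points of $X$. So the bounds in (9) hold for them too. In both cases $|V|\ge h/\log^2n$, and

$$\|\Delta_V\|_*^2\le n^{o(1)}\big(|V|^{-1}+d^{-1/2}\big)\le n^{-\eta+o(1)}.\tag{10}$$

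Similarly, $\|\bar\Delta_r\|_*^2\le n^{o(1)}d^{-1/2}$.

### 6.2 The Failures in One Row

If lists were infinite, the failures of a row would be independent uniform moves $H_1,\dots,H_N\in V$, with $\mathbb P(N=k)=p(1-p)^k$. They would be independent of the successful move. Call this sequence *regular* if $N\le K$ and no move occurs more than $R$ times. It is irregular with probability at most $(1-p)^K+K^{R+1}/|V|^R\le n^{-90}$. Set

$$\Phi_V=\mathbb E\big[\mathbf 1_{\rm regular}\ \psi[v_{H_1}]\cdots\psi[v_{H_N}]\big].$$

**Lemma 6.2.** *The measure $\gamma_{1/2}\Phi_V$ is within $n^{-50}$ of $\gamma_{1/2}\sum_{k=0}^{R-1}\Delta_V^k$.*

*Proof.* For a regular sequence, Lemma 5.1 lets us write $\gamma_{1/4}\prod_k\psi[v_{H_k}]$ as the law of $\sum_kA_{H_k}w_k$ plus an independent Gaussian, where the $w_k$ are failed hints. It is therefore at negligible distance from a probability measure, and has norm at most 2. Hence $|\gamma_{1/4}\Phi_V|_{\rm TV}\le2$.

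Let $\psi_V$ be the average of $\psi[v_H]$ over $V$. Conditioning on the first attempt gives

$$\Phi_V=p\,\delta_0+(1-p)\psi_V\Phi_V-\mathcal E.$$

Here $\mathcal E$ is the contribution of the irregular sequences that become regular when their first move is deleted. Thus $|\gamma_{1/4}\mathcal E|_{\rm TV}\le4n^{-90}$.

Since $\delta_0-(1-p)\psi_V=p(\delta_0-\Delta_V)$, we obtain $(\delta_0-\Delta_V)\Phi_V=\delta_0-\mathcal E/p$. Iterating,

$$\Phi_V=(\delta_0-\mathcal E/p)\sum_{k<R}\Delta_V^k+\Delta_V^R\Phi_V.$$

We have $|\Delta_V|_{\rm TV}\le W=n^{o(1)}$. By (8) and (10), $|\gamma_{1/4}\Delta_V^R|_{\rm TV}\le n^{-100+o(1)}$. The lemma follows. ∎

### 6.3 Proof of Proposition 5.4

Replace the law of $(X,\omega,r,U)$ by the one in Proposition 5.3. Condition on these variables, the inactive copy, the lists, and the outcomes of all attempts. By Lemma 4.1 the hints are then independent, and $\tilde Y-U$ has law

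$$\gamma_{3/4}\prod_{\text{successes}}\delta_{v_H}\prod_{\text{failures}}\psi[v_H].\tag{11}$$

This expression does not involve the inactive copy. The law of the successful and failed moves does not depend on $(X,\omega,r,U)$.

By Lemma 5.2, at cost $o(1)$ we may use the failure sequences of Section 6.2 and restrict each to be regular. The restriction is harmless because (11) has norm at most 2 on that event, as in Lemma 6.2.

Fix $X$, $r$ and the successful moves. This fixes $\pi_0$ and the pools. The permutation $\omega$ is still uniform, and the failure sequences of different rows are independent. The successes and the means of the absorber rows account for the signal $\theta Q_r\tilde X_{\pi_0(i)}$ in each row $i$. It remains to study the noise.

**Final and absorber rows.** Given $\omega$, the noise in final row $i$ and the rows of $\mathcal A_i$ has joint law $\gamma_1\Phi_V$, with $|V|=h^4$. By Lemma 6.2, (8) and (10), this is within $n^{o(1)}(h^{-2}+d^{-1/4})$ of $\gamma_1$. There are $h$ such groups. We may replace them all by standard Gaussians at cost $o(1)$.

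**Main rows.** For main row $i$, identify the eligible moves with the label set $V_i=\omega(\mathcal P_i)$. Given $\omega$, the noise has law $\gamma_1(\delta_0-\bar\Delta_r)\Phi_{V_i}$. By Lemma 6.2 and the bound on $\Delta_V^R$, this is within $n^{-40}$ of

$$\gamma_1(\delta_0+\mu_i),\qquad\mu_i=(\Delta_{V_i}-\bar\Delta_r)\sum_{k<R}\Delta_{V_i}^k.\tag{12}$$

So the primer cancels the failures, except for the fluctuation of a pool around the whole cloud. We show that averaging over $\omega$ hides these fluctuations.

Let $\sigma_i=\|\Delta_{V_i}-\bar\Delta_r\|_*\le n^{-\eta/2+o(1)}$ and $\Gamma=\sum_{k<R}\bar\Delta_r^k$. By (8),

$$\|\mu_i\|_{(1)}\le2\sigma_i,\qquad\|\mu_i-(\Delta_{V_i}-\bar\Delta_r)\Gamma\|_{(1)}\le2\sigma_i^2.\tag{13}$$

Each $V_i$ is a uniform subset of $[n]$ of its size, so $\mathbb E\sigma_i^2\le n^{o(1)}/|V_i|$. The pool sizes satisfy

$$\sum_i|V_i|^{-1}\le n^{o(1)},\qquad\sum_i|V_i|^{-2}\le n^{-\eta+o(1)}.$$

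Put $T=n^{\eta/10}$, and call $\omega$ *good* if $\sum_i\sigma_i^2\le T$. This has probability $1-o(1)$.

Let $f$ be the density of $\Xi$ given by (12), relative to the standard Gaussian, integrated over good $\omega$. Its mean is $1-o(1)$. With an independent copy $\omega'$,

$$\int f^2\,d\gamma_1=\mathbb E\Big[\mathbf 1_{\omega,\omega'\text{ good}}\prod_{(i,i')}\big(1+\langle\mu_i,\mu'_{i'}\rangle_{(1)}\big)\Big]\le\mathbb E\big[\mathbf 1_{\omega,\omega'\text{ good}}\exp(\Omega)\big].$$

The product is over pairs of main rows with $\omega(\pi_0(i))=\omega'(\pi_0(i'))$, and $\Omega$ is the sum of the corresponding inner products. These pairs form a partial matching. So $\Omega\le4T$ when both permutations are good.

Fix $\omega'$ and $i'$. The functional $\nu\mapsto\langle\nu\Gamma,\mu'_{i'}\rangle_{(1)}$ has norm at most $4\sigma'_{i'}$ with respect to $\|\cdot\|_*$. Let $c_j$ be its value at $\Delta_j$. By (9), the Gram matrix of the $\Delta_j$ has operator norm at most $n^{1+o(1)}d^{-1/2}$. Therefore

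$$|c_j|\le n^{o(1)}\sigma'_{i'},\qquad\frac1n\sum_jc_j^2\le n^{o(1)}d^{-1/2}(\sigma'_{i'})^2.$$

Bernstein's inequality holds for sampling without replacement [Hoe63]. Together with (13), it shows that except with probability $2n^2\exp(-T^2)$ over $\omega$, all pairs $i,i'$ satisfy

$$|\langle\mu_i,\mu'_{i'}\rangle_{(1)}|\le n^{o(1)}\sigma'_{i'}\Big(\sigma_i^2+\frac{Td^{-1/4}}{|V_i|^{1/2}}+\frac{T^2}{|V_i|}\Big).$$

For good $\omega,\omega'$, Cauchy–Schwarz then gives

$$\Omega\le n^{o(1)}T^{1/2}\big(T^{1/2}n^{-\eta/2}+Td^{-1/4}+T^2n^{-\eta/2}\big)=o(1).$$

Hence $\int f^2d\gamma_1\le1+o(1)+2n^2\exp(4T-T^2)=1+o(1)$. So $f\to1$ in $L^2(\gamma_1)$, uniformly in the variables we fixed. ∎

## 7 Choosing the Rotation After the Data

It remains to prove Proposition 5.3. We use only Section 6.1 from the previous section. Let $\Delta_\circ=\mathbb E_X\Delta_j$. By invariance, this measure depends on neither $r$ nor the shifts $s_t$. Write $d_H$ for Hamming distance.

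### 7.1 The Primer Carries Little Information

**Lemma 7.1.** *The measure $\gamma_{1/4}(\delta_0-\Delta_\circ)$ is within $n^{-50}$ of $\gamma_{1/4+\theta^2}$.*

*Proof.* Let $\nu_t$ be the law of $\theta X_{1,t}$ minus $\delta_0$. By (6),

$$\|\nu_t\|_*^2=\mathbb E\exp\big(4R\theta^2\langle X_{1,t},X_{2,t}\rangle\big)-1\le n^{o(1)}d^{-1/2}.$$

The slots of $X_1$ are independent. Thus (4) gives

$$\delta_0-\Delta_\circ=\mathrm{Law}(\theta X_1)-\frac1{\chi(0)}\sum_S\Big(\chi(\mathcal Z(e)\supseteq S)-\prod_{t\in S}q_t^{-1}\Big)\prod_{t\in S}\nu_t.$$

The $\nu_t$ live on orthogonal subspaces, so $\|\prod_{t\in S}\nu_t\|_*=\prod_{t\in S}\|\nu_t\|_*$. The terms with $|S|\le R$ have total norm $n^{-90+o(1)}$, by Proposition 3.1(3). The others have total norm at most $n^{o(1)}\sum_{k>R}(n^{o(1)}d^{-1/4})^k\le n^{-90}$. Finally, $\mathrm{Law}(\theta X_1)$ is at negligible distance from $\gamma_{\theta^2}$. ∎

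**Lemma 7.2.** *With probability $1-o(1)$ over $X$, for all $r,r'$,*

$$n\|\bar\Delta_r-\Delta_\circ\|_*^2\le n^{o(1)},\tag{14}$$

$$n\|\bar\Delta_r-\bar\Delta_{r'}\|_*^2\le n^{o(1)}\big(d_H(r,r')/D+n^{-20\eta}\big),\tag{15}$$

$$n\|\mathbb E_r\bar\Delta_r-\Delta_\circ\|_*^2\le n^{-\eta},\tag{16}$$

*where $\mathbb E_r$ averages over uniform signs.*

*Proof.* We use Talagrand's inequality [Tal96] in the following form. Let $\xi_j$ be iid centered vectors in a separable Hilbert space, with $\|\xi_j\|\le B$ and covariance operator of norm at most $\varsigma$. Then, for $u\ge1$, with probability at least $1-\exp(-u)$,

$$\frac1n\Big\|\sum_{j=1}^n\xi_j\Big\|^2\le C\Big(\mathbb E\|\xi_1\|^2+\varsigma u+\frac{B^2u^2}{n}\Big).$$

Apply this to $\Delta_j-\Delta_\circ$ and to $\lambda[\theta Q_rX_j]-\lambda[\theta Q_{r'}X_j]$. Both are centered, and $B=n^{o(1)}$. By Lemma 6.1, the second-moment operator of $\Delta_1$ has Hilbert–Schmidt norm

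$$\big(\mathbb E\langle\Delta_1,\Delta_2\rangle_*^2\big)^{1/2}\le n^{o(1)}d^{-1/2}.$$

So $\varsigma\le n^{o(1)}d^{-1/2}$ in both cases. In the second case, Lemma 6.1 and (6) give $\mathbb E\|\xi_1\|^2\le n^{o(1)}d_H(r,r')/D$.

Take $u=2\kappa D$, which permits a union bound over the $4^{\kappa D}$ pairs $r,r'$. Then $\varsigma u+B^2u^2/n\le n^{-20\eta+o(1)}$. This proves (14) and (15).

By Lemma 6.1 and (6), the expectation of the left side of (16) is at most

$$\mathbb E\|\mathbb E_r\Delta_1\|_*^2\le4RW^2\sum_t\mathbb E\Big|\theta^2\sum_ur_{t,u}r'_{t,u}\|X_1|_{J_{t,u}}\|^2\Big|\le n^{o(1)}D^{-1/2}.$$

Markov's inequality proves (16). ∎

### 7.2 Proof of Proposition 5.3

Fix $\omega$, and fix $X$ satisfying (7) and Lemma 7.2. The final rows already have the required law.

**Step 1: probability measures.** Let $f_r$ be the density of $\gamma_{1/4}\bar\Delta_r$ with respect to $\gamma_{1/4}$. It arises from the density at variance $1/(4R)$ by the Gaussian noise operator with correlation $R^{-1/2}$. That operator is a contraction from $L^2$ to $L^R$ [Nel73]. Hence

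$$\|f_r\|_{L^R}\le\|\bar\Delta_r\|_*\le n^{-\eta}.$$

Clip $f_r$ to $[-\frac12,\frac12]$, and let $P_r$ be the probability measure with density proportional to one minus the clipped function. This density lies in $[\frac13,2]$ and differs from $1-f_r$ by at most $n^{-90}$ in $L^2$. Define $P_\circ$ from $\Delta_\circ$ in the same way. Then

$$\chi^2(P_r\,\|\,P_{r'})\le C\|\bar\Delta_r-\bar\Delta_{r'}\|_*^2+n^{-90}.\tag{17}$$

The analogous bounds hold for $P_\circ$ and $\mathbb E_rP_r$. It suffices to prove the proposition with $P_r$ as the law of a main row.

Split the main rows into $h$ batches of size at most $2n/h$, and let the absorber rows be batch $h+1$. Write $U^k$ for batch $k$, $\mathsf P_r^k$ for its desired law given $r$, and $\mathsf P^k=\mathbb E_r\mathsf P_r^k$. Let $\mathsf P_\circ^k$ be a product of copies of $P_\circ$ for $k\le h$, and of $\gamma_{1/4}$ for $k=h+1$. By Lemma 7.1, the actual batches have joint law within $o(1)$ of $\bigotimes_k\mathsf P_\circ^k$.

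**Step 2: a single batch looks like noise.** Let $x_{rr'}$ be the $L^2(P_\circ)$ inner product of $dP_r/dP_\circ-1$ and $dP_{r'}/dP_\circ-1$. By (14), (16) and (17), we have $|x_{rr'}|\le n^{-1+o(1)}$ and $\mathbb E_{r,r'}x_{rr'}\le Cn^{-1-\eta}$. For a main batch of size $N$,

$$\chi^2(\mathsf P^k\,\|\,\mathsf P_\circ^k)=\mathbb E(1+x_{rr'})^N-1\le N\,\mathbb Ex_{rr'}+\big(N\max|x_{rr'}|\big)^2\le n^{-2\eta+o(1)}.$$

For the absorber batch, (6) gives

$$1+\chi^2(\mathsf P^{h+1}\,\|\,\mathsf P_\circ^{h+1})=\prod_{t,u}\cosh\Big(4\theta^2\sum_{\ell>n_0}\|\tilde X_\ell|_{J_{t,u}}\|^2\Big)\le\exp(\kappa h^{10}/D)=1+o(1).$$

The divergences sum to $o(1)$. We may therefore assume that the batches are independent, with $U^k\sim\mathsf P^k$.

Let $I_k$ be the mutual information between a uniform $r$ and a sample from $\mathsf P_r^k$. Since $I_k\le\mathbb E_r\mathrm{KL}(\mathsf P_r^k\|\mathsf P_\circ^k)$, we have $I_k\le n^{o(1)}/h$ for $k\le h$, and $I_{h+1}\le\kappa h^5$.

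**Step 3: updating the signs.** The controller starts with uniform signs $r^0$. For $k=1,\dots,h+1$, it obtains $r^k$ from $r^{k-1}$ one bit at a time. Each new bit is drawn from its posterior law given $U^k$ and the earlier new bits, and is maximally coupled with the corresponding old bit, regarded as a fair coin. The final choice is $r=r^{h+1}$.

Inductively, $r^{k-1}$ is uniform and independent of $U^k$. So each old bit is indeed fair given $U^k$ and the earlier new bits. Thus $r^k$ is a posterior sample given $U^k$. Equivalently, $r^k$ is uniform, and $U^k\sim\mathsf P_{r^k}^k$ given $r^k$.

Pinsker's inequality for each bit, Cauchy–Schwarz and the chain rule give $\mathbb E\,d_H(r^{k-1},r^k)\le\sqrt{\kappa DI_k}$. Summing, for every $k$,

$$\mathbb E\,d_H(r^k,r)\le h^3\sqrt D.\tag{18}$$

**Step 4: the last signs explain every batch.** All later batches and signs are functions of $r^k$ and independent randomness. Given them and $r^k$, the batch $U^k$ therefore still has law $\mathsf P_{r^k}^k$.

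Reveal $r$ first, and then the batches in reverse order. By the chain rule and convexity, the KL divergence of $(r,U)$ from the desired law is at most

$$\sum_k\mathbb E\,\mathrm{KL}\big(\mathsf P_{r^k}^k\,\|\,\mathsf P_r^k\big).$$

The term $k=h+1$ vanishes. By (15), (17) and (18), the others sum to at most

$$n^{o(1)}\big(h^3/\sqrt D+n^{-20\eta}\big)=o(1).$$

**Step 5: running time.** For the absorber batch, the posterior is an explicit product measure, because the log-likelihood is affine in $r$.

For a main batch, the controller can evaluate

$$f_r(y)=\frac1n\sum_j\sum_S\lambda(S)\prod_{t\in S}\exp\big(4\langle y,v_{j,t}\rangle-2\|v_{j,t}\|^2\big),\qquad v_j=\theta Q_rX_j,$$

in polynomial time. Indeed, $\zeta$ has $n^{o(1)}$ atoms, and the contribution of $\zeta_0$ factors over $t$. The normalizing constant of $P_r$ is $1+O(n^{-90})$ and can be ignored.

Fix the bits already chosen. Let $z_\pm$ be the averages of $(d\mathsf P_r^k/d\mathsf P_\circ^k)(U^k)$ over completions whose next bit is $\pm1$. The required probability is $z_+/(z_++z_-)$, in which the reference density cancels. Estimate each $z_\pm$ from $n^{10}$ uniform completions. The resulting probability has error at most

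$$\frac{|\hat z_+-z_+|+|\hat z_--z_-|}{z_++z_-}.$$

The batch and the chosen bits have joint density $(z_++z_-)/2$ with respect to $\mathsf P_\circ^k$ and uniform bits. Under that reference law, the likelihood ratio has second moment at most $(1+n^{-1+o(1)})^{2n/h}\le2$. The expected error is therefore $O(n^{-5})$. Fewer than $n$ bits are sampled in all, so the estimated and exact procedures agree with probability $1-o(1)$.

This proves Proposition 5.3, and completes the proofs of Theorems 2.2 and 1.1. ∎
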